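# Maximum Likelihood Estimation of the Scale of a Smooth Gaussian Random Field from Scattered Observations in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic computer model is often treated as a realization of a Gaussian random field whose scale is estimated by maximum likelihood. Xu and Stein studied this estimator on the line, for a monomial response and the squared exponential covariance function with fixed range. We find its exact leading behavior in every dimension $d$. The correlation function is fixed and has a continuous, positive spectral density $s$ with $-\log s(\omega)\sim\|\omega\|^\alpha$ for some norm and some $\alpha>1$. The response is a finite sum of polynomials multiplied by sinusoids. The design must satisfy a lower bound on Vandermonde determinants. We prove that this bound holds almost surely, for all large $n$, for independent points with a bounded density, for Latin hypercube samples, and for jittered grids. All these designs give the same limit, which is also the limit for derivatives observed at one point. For the squared exponential model and a polynomial of degree $p$, the estimate is asymptotic to an explicit multiple of $n^{p/d-1/2}$. Every quasi-uniform design gives the same order, but the square grid in the plane gives a different constant.

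**Key words.** computer experiment, fixed domain asymptotics, Latin hypercube, squared exponential covariance function, Christoffel function

**AMS subject classifications.** 62M30, 60G15, 41A05, 42C05

## 1. Introduction

An expensive computer code can be run at only a limited number of inputs. Following [15], its output $f$ on $[0,1]^d$ is commonly modeled as a mean zero Gaussian random field with

$$\operatorname{Cov}(f(x),f(y))=\theta_0K(x-y),\qquad K(x)=\int_{\mathbb R^d}e^{ix\cdot\omega}s(\omega)\,d\omega. \tag{1.1}$$

The scale parameter $\theta_0$ multiplies every prediction variance, so its maximum likelihood estimator (MLE) $\hat\theta_0$ sets the size of the reported uncertainty. For smooth outputs, a standard choice is the squared exponential function

$$K(x)=\prod_{u=1}^de^{-x_u^2/\theta_u}. \tag{1.2}$$

Xu and Stein [17] asked how $\hat\theta_0$ behaves under (1.2) when $d=1$, $\theta_1$ is fixed, and $f(x)=x^p$. For the observations $f(1/n),\dots,f(1)$, they conjectured that

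$$\hat\theta_0\sim\frac{\theta_1^p}{\sqrt{2\pi}\,2^p(p+\frac12)}\,n^{p-1/2}. \tag{1.3}$$

Using the explicit Cholesky factor of [8], they proved (1.3) for $p=0$ and the corresponding lower bound for $p=1$. They also proved (1.3) for every $p$ when the observations are derivatives at zero.

Polynomials lie outside the reproducing kernel Hilbert space of (1.2) [12], which forces $n\hat\theta_0\to\infty$ on dense designs but gives no rate. Dette and Zhigljavsky [1] extended this exclusion to many other kernels through the moment problem, and refined the expansion for derivative observations when $p=0$. Karvonen [4] interpreted the findings of [17] in terms of sample spaces, and [5] treats kernels of finite smoothness. More recently, [13] gave lower bounds for range estimates for deterministic functions on the line, and [14] analyzed the MLE for a correctly specified field observed with noise. None of these works gives the asymptotics of $\hat\theta_0$ for a deterministic polynomial at scattered points in several dimensions, although computer experiments usually have several inputs and rarely use grids.

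In this article we determine these asymptotics, for a class of fixed correlation functions that contains (1.2). The main obstacle is that for $d\ge2$ there is no factorization of the correlation matrix to work with. Moreover, $n$ distinct points need not determine a polynomial with $n$ coefficients, and the answer does depend on the geometry of the design.

Section 2 states the results for scattered observations. Under (1.2), a polynomial of degree $p$ observed on a Latin hypercube sample has $\hat\theta_0\sim Cn^{p/d-1/2}$ almost surely, with $C$ explicit. Thus the estimate diverges exactly when $p>d/2$. The conjecture (1.3) is the simplest special case of the general theorem. Section 3 treats derivatives at zero and proves a comparison between the two kinds of observations, from which the results of section 2 follow. Section 4 evaluates the limits for some test functions, and section 5 discusses what remains open. Proofs are collected in the appendix.

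## 2. Scattered observations

We make the following assumption on the spectral density.

**(S)** The function $s$ is continuous, even, and strictly positive. For some norm $\|\cdot\|$ on $\mathbb R^d$ and some $\alpha>1$, $-\log s(\omega)/\|\omega\|^\alpha\to1$ as $\|\omega\|\to\infty$.

The model (1.2) satisfies (S) with $\alpha=2$ and $\|\omega\|^2=\sum_u\theta_u\omega_u^2/4$. Other examples are finite mixtures of isotropic squared exponentials and the densities $\exp(-\sum_u|\omega_u|^\alpha)$. Let $\|x\|_*=\max_{\|\omega\|\le1}x\cdot\omega$ be the dual norm, and put

$$\rho=\frac{\alpha}{\alpha-1},\qquad \lambda_k=\rho\left\{\frac{\Gamma(\frac{\alpha+1}2)}{\sqrt\pi\,\Gamma(\frac\alpha2)}\right\}^{1/\alpha}k^{1/\rho},\qquad \kappa=(d!\,n)^{1/d}. \tag{2.1}$$

For $\alpha=2$ we have $\lambda_k=\sqrt{2k}$. Our assumption on the response is as follows.

**(F)** The function $f$ is real valued and $f(x)=\sum_{j=1}^Jq_j(x)e^{i\omega_j\cdot x}$, where the $\omega_j\in\mathbb R^d$ are distinct and the $q_j$ are nonzero polynomials.

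Let $p=\max_j\deg q_j$, let $q_j^\circ$ be the homogeneous part of $q_j$ of degree $p$ (possibly zero), and define

$$I(f)=\frac1{(2\pi)^d}\sum_{j=1}^J\frac1{s(\omega_j)}\int_{\|x\|_*\le1}|q_j^\circ(x)|^2\,dx>0. \tag{2.2}$$

A design is a set $X\subset[0,1]^d$ of $n$ points. With $\boldsymbol z=(f(y))_{y\in X}$ and $R=(K(y-y'))_{y,y'\in X}$, the MLE is

$$\hat\theta_0=Q_X(f)/n,\qquad Q_X(f)=\boldsymbol z^TR^{-1}\boldsymbol z.$$

Fix a list of the monomials in $d$ variables in order of nondecreasing total degree. For a set $Y$ of $m$ points, let $V(Y)$ be the absolute determinant of the $m\times m$ matrix of values of the first $m$ monomials on $Y$. For $A\ge1$, consider the condition

$$V(Y)\ge\exp\{-Am(mn)^{1/(2d)}\}\quad\text{for every }Y\subset X\text{ with }m=|Y|\ge2. \tag{V$_A$}$$

It involves neither $K$ nor $f$. Our main result is the following.

**Theorem 2.1.** *Assume* (S) *and* (F). *If the $n$-point designs $X_n$ satisfy* (V$_{A_n}$) *with $A_n=o(\log n)$, then as $n\to\infty$,*

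$$\hat\theta_0\sim\frac{I(f)\,\lambda_\kappa^{2p+d}}{n}. \tag{2.3}$$

*In particular, $\hat\theta_0$ has exact order $n^{(2p+d)/(\rho d)-1}$. It tends to zero, to a positive limit, or to infinity according as $2p$ is less than, equal to, or greater than $d/(\alpha-1)$.*

*Proof.* See section A.5. ∎

The next two propositions show that the design condition holds for standard sampling schemes.

**Proposition 2.2.** *Let $x_1,\dots,x_n$ be random points of $[0,1]^d$ and let $B\ge1$. Suppose that for all $m\le n$ and all measurable $\phi\ge0$,*

$$E\sum_{i_1,\dots,i_m\ \mathrm{distinct}}\phi(x_{i_1},\dots,x_{i_m})\le(Bn)^m\int_{[0,1]^{dm}}\phi. \tag{2.4}$$

*Then* (V$_A$) *holds with $A=2d\{\log(5^deB)+2d+2\}$, except on an event of probability at most $n\exp(-2n^{1/(2d)})$.*

*Proof.* See section A.1. ∎

**Proposition 2.3.**

(a) *Independent points whose densities have sum at most $Bn$ satisfy* (2.4).

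(b) *A Latin hypercube sample, with points placed uniformly in their cells as in* [11], *satisfies* (2.4) *with $B=e^d$.*

(c) *For $d=1$, the grid $\{1/n,\dots,1\}$ satisfies* (V$_2$).

*Proof.* See section A.1. ∎

By the Borel–Cantelli lemma, (2.3) holds almost surely whenever (2.4) holds with $B=n^{o(1)}$. Part (a) covers independent sampling from any bounded density, whose support need not be the whole cube. It also covers jittered grids, in which each point is uniform on a subcube of its own grid cell whose side is a fixed fraction of the spacing. By a union bound, the conclusion persists if the design is chosen by any rule from at most $\exp(n^{1/(2d)})$ candidates, each satisfying (2.4) with the same $B$. An example is the maximin choice among that many Latin hypercube samples.

**Corollary 2.4.** *Under* (1.2), *let $f(x)=x_1^{\gamma_1}\cdots x_d^{\gamma_d}$ have total degree $p$. For designs as in Theorem 2.1,*

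$$\hat\theta_0\sim\frac{(d!)^{p/d+1/2}}{2^{p+d/2}\,\Gamma(p+\frac d2+1)}\left\{\prod_{u=1}^d\frac{\theta_u^{\gamma_u}\Gamma(\gamma_u+\frac12)}{\sqrt\pi}\right\}n^{p/d-1/2}.$$

*In particular,* (1.3) *holds on the regular grid for every $p\ge0$.*

*Proof.* See section A.6. ∎

Call a sequence of designs *quasi-uniform* if, for some constant $C_0$, every point of the cube is within $C_0n^{-1/d}$ of $X_n$ and distinct points of $X_n$ are at least $n^{-1/d}/C_0$ apart. For such designs the order is always the same, but the constant is not.

**Theorem 2.5.** *Assume* (S) *and* (F). *For every quasi-uniform sequence of designs, $n^{1-(2p+d)/(\rho d)}\hat\theta_0$ is bounded away from zero and infinity for all large $n$.*

*Proof.* See section A.5. ∎

**Proposition 2.6.** *For $K$ and $f$ as in Corollary 2.4 and the grid $\{1/m,\dots,1\}^d$ with $n=m^d$,*

$$\hat\theta_0\sim\left\{\prod_{u=1}^d\frac{\theta_u^{\gamma_u}}{\sqrt{2\pi}\,2^{\gamma_u}(\gamma_u+\frac12)}\right\}n^{p/d-1/2}.$$

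*Proof.* See section A.6. ∎

For $d=2$ and $f\equiv1$, the limit of $\sqrt n\,\hat\theta_0$ is $2/\pi$ on the grid and $1/\sqrt2$ under Theorem 2.1. The design condition therefore cannot be replaced by quasi-uniformity. Jittering the grid by any fixed fraction of its spacing, however small, changes the limit from the first value to the second.

Xu and Stein suggested that a very smooth model, after seeing a polynomial at many points, behaves as though it knew the polynomial over a broad interval. Theorem 2.1 makes this quantitative. For a polynomial $f$, it reads

$$n\hat\theta_0\sim\frac1{(2\pi)^ds(0)}\int_{\|x\|_*\le\lambda_\kappa}f(x)^2\,dx. \tag{2.5}$$

The right side has the form of the classical increasing domain expression for the information about a regression coefficient [2], with $\{\|x\|_*\le\lambda_\kappa\}$ as the observation region. The tails of $s$ determine the size and shape of this region, and the values of $s$ at the frequencies of $f$ determine the weights. Under (1.2) the region is the ellipsoid $\sum_ux_u^2/\theta_u\le\kappa/2$. Proposition 2.6 corresponds to the box $\max_ux_u^2/\theta_u\le n^{1/d}/2$.

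## 3. Derivatives at zero

Let $\mathcal P_k$ be the space of complex polynomials in $d$ variables of total degree at most $k$. Its dimension is $N_k=\binom{k+d}d$. Suppose we observe all $N_k$ derivatives $\partial^\beta f(0)$ with $|\beta|\le k$. The MLE is then $D_k(f)/N_k$, where $D_k(f)$ is the quadratic form $\boldsymbol z^TR^{-1}\boldsymbol z$ for these observations.

Write $\|g\|_s^2=\int|g|^2s\,d\omega$. For $w\in\mathbb C^X$ and a polynomial $P$, put

$$g_w(\omega)=\sum_{y\in X}w_ye^{iy\cdot\omega},\qquad \ell(P)=[P(-i\partial)f](0).$$

The identity $\boldsymbol z^TR^{-1}\boldsymbol z=\sup_{w\ne0}|w^T\boldsymbol z|^2/(w^*Rw)$ and (1.1) give

$$Q_X(f)=\sup_{w\ne0}\frac{|\sum_yw_yf(y)|^2}{\|g_w\|_s^2},\qquad D_k(f)=\sup_{0\ne P\in\mathcal P_k}\frac{|\ell(P)|^2}{\|P\|_s^2}. \tag{3.1}$$

**Theorem 3.1.** *Under* (S) *and* (F), *$D_k(f)\sim I(f)\lambda_k^{2p+d}$ as $k\to\infty$. Hence the MLE from derivatives satisfies* (2.3) *with $n=N_k$.*

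*Proof.* See section A.2. ∎

For $d=1$, (1.2), and monomials, this is Theorem 3.3 of [17]. For $f\equiv1$, $1/D_k(f)$ is the Christoffel function of $s$ at zero, a connection used in [1]. On the line, for sufficiently regular weights, such asymptotics belong to the universality theory of Levin and Lubinsky [7]. We give a direct proof that works in every dimension.

In [17], a finite difference heuristic links closely spaced observations to derivatives. The following notions let us prove such a link. For a polynomial $v$, let $|v|_1$ and $|v|_2$ be the $\ell^1$ and $\ell^2$ norms of its coefficient vector.

**Definition 3.2.** *Let $M\ge1$. A design $X$ is $(k,M)$-norming if $|v|_1\le M\max_X|v|$ for all $v\in\mathcal P_k$. It is $(k,M)$-interpolating if for each $y\in X$ there is $L_y\in\mathcal P_k$ with $|L_y|_1\le M$ that equals one at $y$ and zero on the rest of $X$.*

Recall that an entire function on $\mathbb C^d$ has order at most $\rho$ if it is $O(\exp|\zeta|^{\rho'})$ for every $\rho'>\rho$. Every function in (F) qualifies.

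**Proposition 3.3.** *Assume* (S), *let $f\not\equiv0$ be real on $\mathbb R^d$ and entire of order at most $\rho$, and fix $0<\epsilon<1$. Consider a sequence of designs and of pairs $(k,M)$ with $k\to\infty$ and $\log M=o(k\log k)$.*

(a) *If the designs are $(k,M)$-norming, then $Q_X(f)\ge(1-o(1))D_{\lfloor(1-\epsilon)k\rfloor}(f)$.*

(b) *If they are $(k,M)$-interpolating, then $Q_X(f)\le(1+o(1))D_{\lfloor(1+\epsilon)k\rfloor}(f)$.*

*Proof.* See section A.3. ∎

Recovery of Taylor coefficients from scattered data is also central to [14], where the degrees grow at most logarithmically in $n$. To obtain an exact constant, we need both properties at nearly the critical degree $\kappa$, at which the number of coefficients matches the number of points.

**Proposition 3.4.** *For $0<\epsilon<1$ there is $C=C(d,\epsilon)$ such that, for all large $n$, every design satisfying* (V$_A$) *is $(\lfloor(1-\epsilon)\kappa\rfloor,e^{CA\kappa})$-norming and $(\lfloor\kappa/(1-\epsilon)\rfloor,e^{CA\kappa})$-interpolating.*

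*Proof.* See section A.4. ∎

Together these propositions give a comparison that extends well beyond the class (F).

**Theorem 3.5.** *Assume* (S), *let $f$ be as in Proposition 3.3, and let the designs be as in Theorem 2.1. For every $0<\epsilon<1$,*

$$(1-o(1))D_{\lfloor(1-\epsilon)\kappa\rfloor}(f)\le n\hat\theta_0\le(1+o(1))D_{\lfloor(1+\epsilon)\kappa\rfloor}(f).$$

*Proof.* See section A.5. ∎

## 4. Test functions

Take $d=2$, the model (1.2) with fixed ranges, and designs as in Theorem 2.1. The following limits are evaluations of (2.2) and (2.3).

| Response | Behavior of $\hat\theta_0$ |
|---|---|
| $1$ | $\sim(2n)^{-1/2}$ |
| $\cos(c_1x_1+c_2x_2)$, $(c_1,c_2)\ne0$ | $\sim\frac12e^{(\theta_1c_1^2+\theta_2c_2^2)/4}(2n)^{-1/2}$ |
| $c_0+c_1x_1+c_2x_2$, $(c_1,c_2)\ne0$ | $\to(\theta_1c_1^2+\theta_2c_2^2)/8$ |
| Branin function (4.3) of [17] | $\sim\frac7{512\sqrt2}(5\theta_1/36)^4\,n^{3/2}$ |

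A linear response, whose scale estimate diverges on the line, thus has a finite positive limit in the plane.

The Branin function is a quartic polynomial with leading term $(5/36)^2x_1^4$, plus a cosine. We map its square domain to $[0,1]^2$ and express $\theta_1$ in the original units. Neither the cosine nor $\theta_2$ affects the leading term of $\hat\theta_0$.

The other two test functions of [17] are entire of order two. Theorem 3.5 applies to them, but (2.3) does not.

## 5. Conclusions

Under (S) and (F), the scale estimate has the same leading term for derivative observations, independent sampling from a bounded density, Latin hypercube sampling, and jittered grids. Quasi-uniformity is enough for the order of this term but not for its constant.

The correlation function is held fixed throughout, so the results do not describe joint estimation of scale and range. We give no rate of convergence in (2.3). Assumption (S) excludes $\alpha=1$, and hence the Cauchy covariance function, because the proof of Proposition 3.3 needs Taylor remainders to decay faster than exponentially. It is also open which deterministic low-discrepancy designs in dimension $d\ge2$ satisfy (2.3).

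## Appendix A. Proofs of statements in sections 2 and 3

The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on $d,s,f,\epsilon$, but not on $n,k,m$, or $A$. In Lemma A.1 and sections A.1 and A.4 they do not depend on $s$ or $f$.

If the $m$th monomial has degree $k\ge1$, then $k^d/d!\le N_{k-1}\le m-1$. Therefore

$$\text{the first }m\text{ monomials have degree at most }\{d!\,(m-1)\}^{1/d}. \tag{A.1}$$

We need four lemmas. The first is a variant of Mahler's inequalities [10]. Put $\mathcal M(v)=\exp\int_{[0,1]^d}\log|v|$, so that $\mathcal M(vv')=\mathcal M(v)\mathcal M(v')$.

**Lemma A.1.** *Let $v$ be a polynomial in $D$ variables, of degree at most $k>0$ in each, and let $b\ne0$ be any of its coefficients. Then*

$$\int_{[0,1]^D}|v|^{-1/(2k)}\le5^D|b|^{-1/(2k)}. \tag{A.2}$$

*Consequently, for $v\in\mathcal P_k$,*

$$C^{-k}|v|_1\le\mathcal M(v)\le\|v\|_{L^2([0,1]^d)}\le\sup_{[0,1]^d}|v|\le|v|_1. \tag{A.3}$$

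*Proof.* For $D=1$, write $v(t)=b_0\prod_j(t-z_j)$, so that $|b|\le|b_0|\prod_j(1+|z_j|)$. For any complex $z$,

$$\int_0^1\left(\frac{1+|z|}{|t-z|}\right)^{1/2}dt\le1+\sqrt2\int_0^1|t-\operatorname{Re}z|^{-1/2}dt\le5.$$

There are at most $k$ roots, so Hölder's inequality gives (A.2). For $D>1$, apply this result in the last variable, using the coefficient of the power of that variable that occurs in the monomial of $b$. This coefficient is a polynomial in $D-1$ variables having $b$ as a coefficient, so induction applies.

By (A.2) and Jensen's inequality, $|b|\le25^{dk}\mathcal M(v)$ for $v\in\mathcal P_k$. Since $N_k\le(d+1)^k$, the first inequality of (A.3) follows. The others are immediate. ∎

**Lemma A.2.** *Under* (S), *if $P\in\mathcal P_m$ and $m\ge1$, then $|\partial^\beta P(0)|\le C^mm^{|\beta|/\rho}\|P\|_s$ for all $|\beta|\le m$.*

*Proof.* Let $a=m^{1/\alpha}$. On $[0,a]^d$ we have $s\ge C^{-m}$. Applying (A.3) to $P(a\,\cdot)$ gives $a^{|\beta|}|\partial^\beta P(0)|/\beta!\le C^m\|P\|_s$. Now use $\beta!\le m^{|\beta|}$. ∎

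The next lemma uses a volume argument of the kind found in rank-revealing factorizations [3].

**Lemma A.3.** *Let $Y\subset[0,1]^d$ have $m\ge2$ points and $V(Y)>0$. Let $y\in Y$ and let $r$ be an integer with $1\le r\le m-1$. There is a polynomial $v$ in the span of the first $m$ monomials such that $v(y)=1$, $v$ is nonzero at no more than $r$ points of $Y$, and*

$$|v|_1\le m^{3/2}H,\qquad H=\{m^{m/2}/V(Y)\}^{1/r}.$$

*Proof.* For $S\subset Y$, let $\operatorname{vol}(S)$ be the volume spanned by the rows of the Vandermonde matrix indexed by $S$. Then $\operatorname{vol}(S)\le m^{m/2}$ and $\operatorname{vol}(Y)=V(Y)$, so $H\ge1$.

For $x\in S$, let $L_x^S$ be the polynomial of least $|\cdot|_2$ norm, in the given span, that equals one at $x$ and zero on $S\setminus\{x\}$. Its norm is the reciprocal of the distance from row $x$ to the span of the other rows in $S$. Hence

$$|L_x^S|_2=\operatorname{vol}(S\setminus\{x\})/\operatorname{vol}(S).$$

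Minimum norm interpolation is linear, so $\sum_{x\in S}L_x^S$ is the minimum norm interpolant of the constant one. Its norm is at most one, because the constant polynomial is an interpolant. Thus, when $y\in S$,

$$|L_y^S|_2\le1+(m-1)\max_{x\in S\setminus\{y\}}|L_x^S|_2. \tag{A.4}$$

Start from $S_0=Y$. For $i=1,\dots,r$, form $S_i$ from $S_{i-1}$ by deleting a point that attains the maximum in (A.4). The product of these $r$ maxima is $\operatorname{vol}(S_r)/V(Y)\le H^r$, so one of them, say the $i$th, is at most $H$. Then $v=L_y^{S_{i-1}}$ has $|v|_2\le mH$ and vanishes at no fewer than $m-i\ge m-r$ points of $Y$. Finally, $|v|_1\le\sqrt m\,|v|_2$. ∎

The last lemma rests on the potential of the Ullman distribution, and its part (a) is a weighted Bernstein–Walsh inequality; see [16]. We include the calculation because the constant matters.

**Lemma A.4.**

(a) *If a univariate polynomial $P$ of degree at most $k$ satisfies $|P(t)|\le e^{|t|^\alpha/2}$ on $\mathbb R$, then $|P(iy)|\le e^{\lambda_k|y|}$ for real $y$.*

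(b) *Fix $0<\epsilon<1$ and put $\xi=(1-\epsilon)\lambda_k$. For all large $k$ there is a polynomial $\Pi$ of degree at most $k$ such that $E(t)=e^{i\xi t}-\Pi(t)$ satisfies*

$$|E(t)|\le t^2e^{|t|^\alpha/2}e^{-\epsilon\lambda_k/2},\qquad t\in\mathbb R.$$

*Moreover, each fixed derivative of $E$ is $O(e^{-\epsilon\lambda_k/3})$, uniformly on compact subsets of $\mathbb R$.*

*Proof.* Write $z=\cosh(G+i\varphi)$ with $G=G(z)\ge0$. Then $G$ is the Green function of the complement of $[-1,1]$. Also $G(z)\ge\operatorname{arcsinh}|\operatorname{Im}z|$, with equality on the imaginary axis. The Chebyshev polynomials satisfy

$$\sinh(mG(z))\le|T_m(z)|\le e^{mG(z)}.$$

Define

$$U(z)=\int_0^1G(z\sigma^{-1/\alpha})\,d\sigma,\qquad h=\int_0^1\operatorname{arccosh}(\sigma^{-1/\alpha})\,d\sigma=\int_0^\infty\frac{dt}{\cosh^\alpha t}=\frac{\sqrt\pi\,\Gamma(\frac\alpha2)}{2\Gamma(\frac{\alpha+1}2)}.$$

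The function $U$ is continuous, is harmonic off $[-1,1]$, and equals $\log|z|+O(1)$ at infinity. A change of variable gives $U(t)\le h|t|^\alpha$ for real $t$, with equality for $|t|\le1$. In addition, $U(iy)\le|y|\int_0^1\sigma^{-1/\alpha}d\sigma=\rho|y|$. With $a=(2hk)^{1/\alpha}$, it follows that $\lambda_k=\rho k/a$ and

$$kU(t/a)\le|t|^\alpha/2\quad(t\in\mathbb R),\qquad\text{with equality for }|t|\le a. \tag{A.5}$$

(a) The function $\log|P(z)|-kU(z/a)$ is subharmonic off $[-a,a]$, bounded above at infinity, and nonpositive on $[-a,a]$. By the maximum principle it is nonpositive everywhere. Take $z=iy$.

(b) Fix $L$ so large that $r_l=(l/L)^{1/\alpha}$ satisfies $L^{-1}\sum_{l=1}^Lr_l^{-1}>(1-\epsilon/2)\rho$. Put

$$m=\lfloor(k-1)/L\rfloor,\qquad\Omega(z)=\prod_{l=1}^LT_m\big(z/(ar_l)\big).$$

For real $t$, $G(t\sigma^{-1/\alpha})$ is nonincreasing in $\sigma$. Hence (A.5) gives

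$$\log|\Omega(t)|\le mL\,U(t/a)\le|t|^\alpha/2.$$

Both $a$ and $m/a$ tend to infinity. Therefore, on $|\operatorname{Im}z|=1$ and for large $k$,

$$\log|\Omega(z)|\ge\sum_{l=1}^L\log\sinh\Big(m\operatorname{arcsinh}\frac1{ar_l}\Big)=(1+o(1))\frac k{aL}\sum_{l=1}^L\frac1{r_l}\ge(1-\epsilon/2)\lambda_k.$$

Let $\Pi$ interpolate $e^{i\xi z}$ at the zeros of $z^2\Omega(z)$, counted with multiplicity. These zeros are real, and $\deg\Pi\le mL+1\le k$. Hermite's remainder formula, on the boundary of the strip $|\operatorname{Im}z|<1$, gives

$$E(t)=t^2\Omega(t)\cdot\frac1{2\pi i}\int\frac{e^{i\xi z}\,dz}{z^2\Omega(z)(z-t)}.$$

On this contour $|z-t|\ge1$ and $\int|z|^{-2}|dz|=2\pi$. Thus the $j$th derivative in $t$ of the second factor is at most $j!\,e^{-\epsilon\lambda_k/2}$ in modulus. The case $j=0$ proves the first claim.

On $[-ar_1,ar_1]$ we have $|\Omega|\le1$, so Markov's inequality gives $|\Omega^{(j)}|\le k^{2j}$ there once $ar_1\ge1$. Since $\lambda_k$ grows as a positive power of $k$, Leibniz's rule proves the second claim. ∎

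### A.1. Proofs of Propositions 2.2 and 2.3

The $m\times m$ Vandermonde determinant is a polynomial in $dm$ variables whose nonzero coefficients are $\pm1$. By (A.1), its degree in each variable is at most $k=dm^{1/d}$. Lemma A.1 gives $\int V^{-1/(2k)}\le5^{dm}$.

Put $\sigma=(n/m)^{1/(2d)}\ge1$. By (2.4) and Markov's inequality, the expected number of $m$-point subsets violating (V$_A$) is at most

$$\frac{(Bn)^m}{m!}\,5^{dm}e^{-Am\sigma/(2d)}\le\exp\Big[m\Big\{\log(5^deB)+2d\log\sigma-\frac{A\sigma}{2d}\Big\}\Big]\le e^{-2m\sigma}.$$

Since $m\sigma\ge n^{1/(2d)}$, summing over $m$ proves Proposition 2.2.

For Proposition 2.3(a), the left side of (2.4) is at most the integral of $\phi$ against the $m$-fold product of the sum of the densities.

For (b), in each coordinate any $m$ specified points have joint density at most $n^m(n-m)!/n!\le e^m$. The coordinates are independent, and there are at most $n^m$ ordered choices of indices.

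For (c), an $m$-point subset has $V(Y)\ge\prod_{l=1}^{m-1}l!/n^l$. Hence

$$-\log V(Y)\le\sum_{l<m}l\log(en/l)\le m^2\log(en/m)\le2m(mn)^{1/2}.\qquad∎$$

### A.2. Proof of Theorem 3.1

Write $\lambda=\lambda_k$ and $s_j=s(\omega_j)$, and fix $0<\epsilon<1$. For polynomials $g$, assumption (F) gives

$$\ell(g)=\sum_j[q_j(-i\partial)g](\omega_j).$$

Use this formula to define $\ell$ on all smooth functions. It then maps $\omega\mapsto e^{ix\cdot\omega}$ to $f(x)$.

*Upper bound.* Choose $\chi_j\in C_c^\infty$ with $0\le\chi_j\le1$ and $\chi_j=1$ near $\omega_j$. Take their supports disjoint and so small that $s\ge s_j/(1+\epsilon)$ on the $j$th. Let $P\in\mathcal P_k$ have $\|P\|_s=1$. All bounds below are uniform in $P$.

Expansion in Legendre polynomials gives $|P(\omega)|\le(k+1)^d\|P\|_{L^2(\omega+[0,1]^d)}$. By (S), for $\omega$ in the supports of the $\chi_j$, for $\|\nu\|=1$, and for real $t$,

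$$|P(\omega+t\nu)|\le Ck^d\exp\{|(1+\epsilon)t|^\alpha/2\}.$$

Lemma A.4(a), after rescaling $t$, yields

$$|P(\omega+iy\nu)|\le Ck^de^{(1+\epsilon)\lambda|y|},\qquad y\in\mathbb R. \tag{A.6}$$

Let $h_j(x)=(2\pi)^{-d}\int\chi_j(\omega)P(\omega)e^{-ix\cdot\omega}d\omega$. Fourier inversion and Plancherel's theorem give

$$\ell(P)=\sum_j\int h_j(x)q_j(x)e^{i\omega_j\cdot x}dx,\qquad\sum_js_j\int|h_j|^2\le\frac{1+\epsilon}{(2\pi)^d}. \tag{A.7}$$

We show that the region $\|x\|_*\ge(1+2\epsilon)\lambda$ contributes $o(1)$ to $\ell(P)$. For such an $x$, choose $\nu$ with $\|\nu\|=1$ and $x\cdot\nu=-\|x\|_*$. Put $\Phi(\zeta)=P(\zeta)e^{-ix\cdot\zeta}$ and

$$\Phi_N(\omega)=\int_0^\infty\frac{y^{N-1}}{(N-1)!}\,\Phi(\omega+iy\nu)\,dy.$$

Since $\partial_\nu\Phi(\omega+iy\nu)=-i\partial_y\Phi(\omega+iy\nu)$, integration by parts in $y$ gives $\partial_\nu^N\Phi_N=i^N\Phi$. By (A.6), on the support of $\chi_j$,

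$$|\Phi_N|\le Ck^d\{\|x\|_*-(1+\epsilon)\lambda\}^{-N}.$$

Integrating by parts $N$ times in $(2\pi)^dh_j(x)=\int\chi_j\Phi$ therefore gives $|h_j(x)|\le C_Nk^d\|x\|_*^{-N}$. The region contributes $O(k^d\lambda^{p+d-N})$, which is $o(1)$ for a sufficiently large fixed $N$.

On the remaining region, (A.7) and the Cauchy–Schwarz inequality give

$$|\ell(P)|\le\left\{\frac{1+\epsilon}{(2\pi)^d}\sum_j\frac1{s_j}\int_{\|x\|_*\le(1+2\epsilon)\lambda}|q_j|^2\right\}^{1/2}+o(1).$$

Rescale $x$, let $k\to\infty$, and then let $\epsilon\downarrow0$. This proves $\limsup_k\lambda^{-2p-d}D_k(f)\le I(f)$.

*Lower bound.* Choose a nonzero $\psi\in C_c^\infty$ with $0\le\psi\le1$, supported in $\|x\|_*\le(1-\epsilon)^2$. Put $\phi_j=\psi\overline{q_j^\circ}/s_j$ and

$$\phi(x)=\lambda^{-d/2}\sum_j\phi_j(x/\lambda)e^{-i\omega_j\cdot x},\qquad g(\omega)=\int\phi(x)e^{ix\cdot\omega}dx.$$

Then $g(\omega)=\lambda^{d/2}\sum_j\hat\phi_j(\lambda(\omega-\omega_j))$, where $\hat\phi_j(\zeta)=\int\phi_j(x)e^{ix\cdot\zeta}dx$ is a Schwartz function. These terms concentrate at distinct points, and $s$ is bounded and continuous. Hence

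$$\|g\|_s^2\to(2\pi)^d\sum_j\frac1{s_j}\int\psi^2|q_j^\circ|^2\le(2\pi)^dS,\qquad S=\sum_j\frac1{s_j}\int\psi|q_j^\circ|^2>0.$$

By the Riemann–Lebesgue lemma,

$$\ell(g)=\int\phi f=\lambda^{p+d/2}(S+o(1)).$$

With $\xi,\Pi,E$ as in Lemma A.4(b), define $P(\omega)=\int\phi(x)\Pi(x\cdot\omega/\xi)\,dx\in\mathcal P_k$. Then

$$g(\omega)-P(\omega)=\int\phi(x)E(x\cdot\omega/\xi)\,dx.$$

On the support of $\phi$ we have $|x\cdot\omega/\xi|\le(1-\epsilon)\|\omega\|$. Also $\int|\phi|=O(\lambda^{d/2})$, and (S) implies

$$\int\|\omega\|^4e^{(1-\epsilon)^\alpha\|\omega\|^\alpha}s(\omega)\,d\omega<\infty.$$

The two claims of Lemma A.4(b) now give $\|g-P\|_s\to0$ and $\ell(g-P)\to0$, respectively. By (3.1),

$$\liminf_k\lambda^{-2p-d}D_k(f)\ge(2\pi)^{-d}S.$$

Letting $\epsilon\downarrow0$ and letting $\psi$ tend to the indicator of the dual unit ball makes the right side tend to $I(f)$. The last assertion of the theorem follows from $N_k\sim k^d/d!$. ∎

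### A.3. Proof of Proposition 3.3

Let $f_m$ and $g_{w,m}$ be the Taylor polynomials of degree $m$ at zero of $f$ and $g_w$, and write $|w|_1=\sum_y|w_y|$. Then

$$\partial^\beta g_w(0)=i^{|\beta|}\sum_yw_yy^\beta,\qquad\ell(g_{w,m})=\sum_yw_yf_m(y). \tag{A.8}$$

The Taylor remainder of $e^{it}$ is at most $|t|^{m+1}/(m+1)!$. By (S), the $\|\cdot\|_s$ norm of $(\sum_u|\omega_u|)^{m+1}$ is at most $C^mm^{m/\alpha}$. Hence

$$\|g_w-g_{w,m}\|_s\le|w|_1C^mm^{-m/\rho}.$$

For any $\rho'>\rho$, Cauchy's estimates for $t\mapsto f(tx)$ on $|t|=m^{1/\rho'}$ give $\sup_{[0,1]^d}|f-f_m|\le C_{\rho'}^m\,m^{-m/\rho'}$ for large $m$. There is thus a sequence $\tau_m$, independent of the design, with $\log\tau_m\sim-(m/\rho)\log m$ and

$$\|g_w-g_{w,m}\|_s\le\tau_m|w|_1,\qquad\Big|\sum_yw_yf(y)-\ell(g_{w,m})\Big|\le\tau_m|w|_1. \tag{A.9}$$

Since $f\not\equiv0$, the nondecreasing sequence $D_m(f)$ is eventually bounded away from zero. Additive $o(1)$ errors can therefore be absorbed into factors $1+o(1)$.

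(a) Let $m=\lfloor(1-\epsilon)k\rfloor$. Choose $P\in\mathcal P_m$ with $\|P\|_s=1$ and $|\ell(P)|^2=D_m(f)$. Define a linear functional on $\mathcal P_k$ by

$$\Lambda(x^\beta)=(-i)^{|\beta|}\partial^\beta P(0).$$

Lemma A.2 and the norming property give $|\Lambda(v)|\le W\max_X|v|$, where $W=MC^mm^{m/\rho}$. By the Hahn–Banach theorem, $\Lambda(v)=\sum_yw_yv(y)$ for some $w$ with $|w|_1\le W$. By (A.8), $g_{w,k}=P$. Moreover,

$$W\tau_k\le\exp\{-(\epsilon/\rho+o(1))\,k\log k\}\to0.$$

Thus (A.9) gives $\|g_w\|_s=1+o(1)$ and $\sum_yw_yf(y)=\ell(P)+o(1)$. Now apply (3.1).

(b) Let $m=\lfloor(1+\epsilon)k\rfloor$, and take any $w$ with $\|g_w\|_s=1$. Since $w_y=\sum_{y'}w_{y'}L_y(y')$, equation (A.8) and Lemma A.2 imply

$$|w_y|\le M\max_{|\beta|\le k}|\partial^\beta g_{w,m}(0)|\le MC^mm^{k/\rho}\|g_{w,m}\|_s.$$

By (A.9), $|w|_1\le W(1+\tau_m|w|_1)$, where now $W=nMC^mm^{k/\rho}$. The $L_y$ are linearly independent, so $n\le N_k$. Consequently

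$$W\tau_m\le\exp\{-(\epsilon/\rho+o(1))\,k\log k\}\to0.$$

For large $k$ it follows that $\tau_m|w|_1\le2W\tau_m$, which tends to zero uniformly in $w$. Applying (A.9) again,

$$\Big|\sum_yw_yf(y)\Big|\le D_m(f)^{1/2}\|g_{w,m}\|_s+o(1)\le(1+o(1))D_m(f)^{1/2}.$$

Take the supremum over $w$. ∎

### A.4. Proof of Proposition 3.4

*Norming.* The idea is that one polynomial that is small on $X$ produces many others, and these force $V(X)$ to be small.

Let $k_0$ be the degree of the $n$th monomial, so that $\kappa-d\le k_0\le\kappa$. Put $k=\lfloor(1-\epsilon)\kappa\rfloor$ and $j=k_0-1-k$. For large $n$, $N_j\ge\epsilon^dn/2$.

Take $v\in\mathcal P_k$ with $|v|_1=1$, and let $\eta=\max_X|v|$. For $v'\in\mathcal P_j$, the product $vv'$ belongs to $\mathcal P_{k_0-1}$, and hence to the span of the first $n$ monomials. By (A.3),

$$|vv'|_1\ge\mathcal M(v)\mathcal M(v')\ge C^{-\kappa}|v'|_1.$$

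It follows that

$$\max_X|vv'|\le\eta|v'|_1\le\eta C^\kappa|vv'|_1.$$

The Vandermonde matrix of $X$ therefore has Euclidean operator norm at most $n\eta C^\kappa$ on a subspace of dimension $N_j$. At least $N_j$ of its singular values are at most $n\eta C^\kappa$, and all are at most $n$. Thus

$$\exp(-An^{1+1/d})\le V(X)\le n^n(\eta C^\kappa)^{N_j}.$$

Taking logarithms, and using $N_j\ge\epsilon^dn/2$ and $\log n\le C\kappa$, gives $\eta\ge e^{-CA\kappa}$.

*Interpolation.* Fix $y\in X$, and put $\delta=\epsilon^d$ and $Y_0=X$. Given a set $Y_j\ni y$ with $m_j=|Y_j|\ge2$, apply Lemma A.3 with

$$r_j=\lceil\delta(m_j-1)\rceil,\qquad\text{so that}\quad\delta m_j/2\le r_j\le m_j-1.$$

Call the resulting polynomial $v_j$, and let $Y_{j+1}$ consist of the points of $Y_j$ at which $v_j\ne0$. Then $y\in Y_{j+1}$ and $m_{j+1}-1<\delta(m_j-1)$. The process therefore stops at $\{y\}$, and $m_j-1\le\delta^jn$ at every step.

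The product $L_y=\prod_jv_j$ equals one at $y$ and vanishes on $X\setminus\{y\}$. By (A.1),

$$\deg L_y\le\sum_{j\ge0}(d!\,\delta^jn)^{1/d}=\frac\kappa{1-\epsilon}.$$

Lemma A.3 and (V$_A$) give

$$\log|v_j|_1\le\Big(\frac32+\frac1\delta\Big)\log m_j+\frac{2A}\delta(m_jn)^{1/(2d)}\le CA\,\epsilon^{j/2}n^{1/d}.$$

Here we used $\log m_j\le d(m_jn)^{1/(2d)}$ and $m_j\le2\delta^jn$. The norm $|\cdot|_1$ is submultiplicative, so summing over $j$ gives $\log|L_y|_1\le CA\kappa$. ∎

### A.5. Proofs of Theorems 3.5, 2.1, and 2.5

If $A_n=o(\log n)$, then $A_n\kappa=o(\kappa\log\kappa)$. Apply Propositions 3.3 and 3.4 with a sufficiently small value in place of $\epsilon$. Since $D_k(f)$ is nondecreasing in $k$, Theorem 3.5 follows. Inserting Theorem 3.1 and letting $\epsilon\downarrow0$ proves Theorem 2.1.

For Theorem 2.5, constants may also depend on $C_0$. By Proposition 3.3 and Theorem 3.1, it suffices to show that a quasi-uniform design is $(k,C^k)$-norming for some $k\asymp n^{1/d}$, and $(k',C^{k'})$-interpolating for some $k'\asymp n^{1/d}$. The first fact is essentially due to Madych and Nelson [9]. The second follows the localized kernel method used for trigonometric polynomials in [6]. We give short proofs.

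*Norming.* Let $0\ne v\in\mathcal P_k$, put $\Delta(x)=\prod_u4x_u(1-x_u)$, and let $x^*$ maximize $|F|$ on the cube, where $F=v\Delta^k$. By (A.3),

$$C^{-k}|v|_1\le\mathcal M(v)\mathcal M(\Delta)^k\le|F(x^*)|\le|v|_1\Delta(x^*)^k.$$

Hence $x^*$ is at distance at least $c$ from the boundary. Bernstein's inequality gives

$$|\partial_uF(x)|\le3k\,|F(x^*)|\,\{x_u(1-x_u)\}^{-1/2}.$$

Thus $|F|\ge|F(x^*)|/2$ on a ball of radius $c'/k$ about $x^*$, where $c'$ depends only on $d$. For $k=\lfloor c'n^{1/d}/C_0\rfloor$, this ball contains a design point. At that point $|v|\ge|F|\ge C^{-k}|v|_1/2$.

*Interpolation.* The function

$$J_l(t)=\frac{\sin\{(2l+1)\arcsin t\}}{(2l+1)t}$$

is an even polynomial of degree $2l$. It satisfies $J_l(0)=1$ and $|J_l(t)|\le\min\{1,(2l|t|)^{-1}\}$ on $[-1,1]$. With $|x|$ the Euclidean norm, $\Psi(x)=J_l(|x|/\sqrt d)^{d+1}$ is a polynomial of degree $k'=2l(d+1)$. Separation of the design gives, for every $y\in X$,

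$$\sum_{y'\in X\setminus\{y\}}|\Psi(y-y')|\le C(n^{1/d}/l)^{d+1}.$$

Take $l=\lceil C'n^{1/d}\rceil$ with $C'$ so large that this is at most $1/2$. The inverse $(b_{yy'})$ of the matrix $(\Psi(y-y'))$ then has absolute row sums at most two. The polynomial $L_y=\sum_{y'}b_{yy'}\Psi(\cdot-y')$ has the required values on $X$ and is bounded by two on the cube. By (A.3), $|L_y|_1\le2C^{k'}$. ∎

### A.6. Proofs of Corollary 2.4 and Proposition 2.6

For (1.2),

$$s(\omega)=\prod_u\Big(\frac{\theta_u}{4\pi}\Big)^{1/2}e^{-\theta_u\omega_u^2/4},\qquad\|x\|_*^2=4\sum_u\frac{x_u^2}{\theta_u},\qquad\lambda_\kappa=\sqrt{2\kappa}.$$

Substituting $x_u=(\theta_u\kappa/2)^{1/2}y_u$ in (2.5) gives

$$n\hat\theta_0\sim\pi^{-d/2}\Big(\frac\kappa2\Big)^{p+d/2}\Big(\prod_u\theta_u^{\gamma_u}\Big)\int_{|y|\le1}\prod_uy_u^{2\gamma_u}\,dy.$$

The integral equals $\prod_u\Gamma(\gamma_u+\frac12)/\Gamma(p+\frac d2+1)$, which proves the formula in Corollary 2.4. For $d=1$ it reduces to (1.3), and Proposition 2.3(c) shows that it applies to the regular grid.

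On $\{1/m,\dots,1\}^d$, both $R$ and $\boldsymbol z$ are Kronecker products. Hence $\hat\theta_0$ is the product of the $d$ one-dimensional estimates, each based on $m$ points. Applying (1.3) to each factor proves Proposition 2.6. ∎
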